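# $f$-Differential Privacy Filters: A Short Proof of the Validity Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural $f$-DP filter lets a fully adaptive composition continue while the tensor product of its per-step guarantees stays above a budget curve. Tran, Koskela, Räisä and Honkela (2026) proved that this filter is valid when the possible continuations form a Blackwell chain and, under regularity assumptions, invalid when two of them cross. We give a short, self-contained proof of both statements. Validity follows by restarting the filter after its first step, with no envelopes, limits of trade-off functions or Bellman equation. Invalidity follows by comparing two Bayes risks at two points. The same comparison gives a counterexample for subsampled Gaussian mechanisms without numerical integration. It also characterizes validity over all horizons for any family containing the identity and one trade-off function with two distinct nonzero slopes.

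## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) allows the privacy of an algorithm to be computed from that of its steps. When the guarantees of the steps depend on earlier outputs, a privacy filter decides when to stop. In $f$-DP (Dong et al., 2022), guarantees are curves that compose by tensor product, so the natural filter compares the running product with a budget curve.

Tran et al. (2026) and, independently, Regehr et al. (2026) showed that the validity of this filter is governed by whether products of the allowed curves are totally ordered. Both proofs build a worst-case curve for the remainder of the interaction and then study how tensor products act on it. This leads to our question:

*Can the characterization be proved without constructing a worst-case continuation?*

**Validity by restarting.** After the first step, the affordable continuations form a chain. We pick a sequence $g_n$ that runs down this chain, and restart the filter with budget $g_n$. The restarted mechanism meets the original budget by induction and standard composition. On every transcript it agrees with the original mechanism once $n$ is large, so the original mechanism meets the budget too.

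**Invalidity from two points.** Suppose each of two continuations has the smaller Bayes risk at some prior, and the first step can lead to both priors. An analyst who always picks the better continuation then beats both fixed choices. A single straight line serves as the violated budget.

**Contributions.**

1. We reprove the characterization of Tran et al., their Theorems 3.5 and 3.6, under the same numbers here. We also show that a padding convention used in their validity proof is indispensable.
2. We prove their subsampled Gaussian counterexample analytically, for every sampling rate in $(0,1)$ and with an $(\varepsilon,\delta)$ budget (Corollary 3.3).
3. We obtain the all-horizon equivalence of Regehr et al. by a short group argument, in which only one member of the family needs to be non-degenerate (Theorem 3.7).

**Related work.** Filters are due to Rogers et al. (2016). Valid filters were given for Rényi DP by Feldman and Zrnic (2021) and Lécuyer (2021), and for Gaussian DP by Smith and Thakurta (2022) and Koskela et al. (2023).

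For general chains, Tran et al. pass to privacy profiles, approximate the envelope of a chain on dyadic grids, exchange that envelope with a tensor product, and carry iterated closures through a backward induction. Regehr et al. establish completeness of the Blackwell order, a Bellman equation, and a lemma that convolution commutes with suprema of chains. Our validity proof needs none of these steps. Its budgets $g_n$ are *residues* in the terminology of Regehr et al., whose filter uses the extremal residue. Approximating by a sequence of stopping rules is the familiar localization device, and Lécuyer (2021) used filters with growing budgets to build odometers.

For invalidity we keep the strategy of Tran et al., who select the more revealing continuation after the first output. We also follow their order of removing nested limits. The simplification lies in the analysis, which needs no envelope budget, uniform approximation or comparison of convergence notions. Regehr et al. prove their converse by topological gap amplification, and they also exhibit failures with $(\varepsilon,\delta)$ budgets and with pure DP queries.

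## 2 Background

**Differential Privacy.** Fix an ordered pair of neighbouring datasets, so that a mechanism is a pair $(P,Q)$ of output distributions. Its trade-off function is
$$\mathsf T[P,Q](\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\}.$$
Trade-off functions are exactly the continuous, convex, nonincreasing $f:[0,1]\to[0,1]$ with $f\le\mathrm{Id}$, where $\mathrm{Id}(\alpha)=1-\alpha$ (Dong et al., 2022).

A mechanism is $f$-DP if $\mathsf T[P,Q]\ge f$. Equivalently,
$$1-\mathbb E_Q\phi\ \ge\ f(\mathbb E_P\phi)\qquad\text{for every test }\phi. \tag{1}$$
In particular, $(\varepsilon,\delta)$-DP corresponds to
$$f_{\varepsilon,\delta}(\alpha)=\max\{0,\ 1-\delta-e^{\varepsilon}\alpha,\ e^{-\varepsilon}(1-\delta-\alpha)\}.$$
As in Tran et al., guarantees need not be symmetric and counterexamples concern one neighbouring pair. Validity for a whole neighbouring relation follows by treating each ordered pair separately.

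The tensor product $\mathsf T[P,Q]\otimes\mathsf T[P',Q']=\mathsf T[P\times P',Q\times Q']$ is well defined, commutative and associative, with identity $\mathrm{Id}$ (Dong et al., 2022).

**Theorem 2.1** (Standard composition; Dong et al., 2022). *Fix $f$ and $g$. If a mechanism is $f$-DP and, for each of its outputs, the next mechanism is $g$-DP, then their composition is $f\otimes g$-DP. In particular, $\otimes$ is monotone in each argument and $f\otimes g\le f$.*

**Bayes Risks and Slopes.** For $\lambda\ge0$, define the *risk*
$$R_f(\lambda)=\min_{0\le\alpha\le1}\{\lambda\alpha+f(\alpha)\}.$$
This is the Bayes error at prior odds $\lambda$, up to normalization (cf. Kaissis et al., 2024). The *slopes* of $f$ are the positive points in the support of $-f'(U)$, where $U$ is uniform on $(0,1)$. We write $S_f$ for the set of slopes.

**Lemma 2.2.** *Let $f=\mathsf T[P,Q]$, and let $X$ be the likelihood ratio of $Q$ to $P$, viewed as a random variable under $P$.*

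1. *$R_f(\lambda)=\mathbb E\min(\lambda,X)$, and $X$ has the law of $-f'(U)$. Hence $R_f$ is concave and continuous, with $0\le R_f(\lambda)\le\min(\lambda,1)$.*
2. *$f\ge g$ if and only if $R_f\ge R_g$.*
3. *If the output $y$ of $(P,Q)$ is followed by a mechanism with trade-off function $g_y$, the composition has risk*
$$\mathbb E\big[X\,R_{g_y}(\lambda/X)\big], \tag{2}$$
*where the integrand is $0$ when $X=0$.*

These facts are standard. Appendix A proves them, along with Theorem 2.1.

**Fully Adaptive Composition.** Let $\mathcal F$ be a family of trade-off functions. At each step $t=1,\dots,T$, an analyst chooses a mechanism and a guarantee $f_t\in\mathcal F$ that it satisfies. Both choices are measurable functions of the earlier outputs $y_{1:t-1}$.

We write $\mathcal F^{\le k}$ for the set of products of at most $k$ members of $\mathcal F$, including the empty product $\mathrm{Id}$. To match the statements of Tran et al., we also put
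$$\mathcal K_1=\mathcal F,\qquad \mathcal K_{k+1}=\{f\otimes g:\ f\in\mathcal F,\ g\in\overline{\mathcal K_k}\}.$$
The bar adds the limits, pointwise on $(0,1]$, of decreasing sequences. Their family $\mathcal F^{(\_\otimes\mathcal F)(T-2)}$ is $\mathcal K_{T-1}$.

## 3 Natural $f$-DP Filter

**Definition 3.1.** The *natural filter* with budget $f_B$ releases $y_t$ if $f_1\otimes\dots\otimes f_t\ge f_B$, and otherwise halts. It is *valid for $\mathcal F$ over $T$ steps* if the released transcript is $f_B$-DP for every analyst and every trade-off function $f_B$.

**Two-Point Switching and Filter Invalidity.** The following lemma turns two strict inequalities into a failure of the filter.

**Lemma 3.2.** *Let $f,g,h$ be trade-off functions and put $D=R_g-R_h$. Suppose that*
$$D(\lambda/s)<0<D(\lambda/s')\qquad\text{for some }\lambda>0\text{ and }s,s'\in S_f. \tag{3}$$
*Then there is a budget $f_B(\alpha)=(c-\lambda\alpha)_+$, lying below both $f\otimes g$ and $f\otimes h$, that is violated by running $f$ and then choosing adaptively between $g$ and $h$.*

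If $f,g,h$ are products of members of $\mathcal F$, the analyst can run them one factor at a time. Every filter check then passes, because a partial product lies above the full product.

For a sampling rate $q\in(0,1)$, the subsampled Gaussian curve under remove adjacency is
$$SG_\mu=\mathsf T\big[(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1),\ \mathcal N(0,1)\big].$$

**Corollary 3.3.** *Let $0<q<1$ and $\varepsilon\ge3\ln\frac1{1-q}$. For some $\delta\in[0,1)$, there is a three-step composition with curves in $\{SG_\mu:\mu>0\}$ that passes every check with budget $f_{\varepsilon,\delta}$ and is not $(\varepsilon,\delta)$-DP.*

By Theorem 2.1, the product of the first curve with any common lower bound of the two continuations also violates the budget. This is the form stated by Tran et al. Appendix B proves the lemma and the corollary.

**Blackwell Chains and Filter Characterization.**

**Definition 3.4.** A family of trade-off functions is a *Blackwell chain* if any two members $g,h$ satisfy $g\le h$ or $g\ge h$.

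**Theorem 3.5.** *If $\mathcal F^{\le T-1}$ is a Blackwell chain, the natural filter is valid for $\mathcal F$ over $T$ steps.*

Tran et al. assume that $\mathcal K_{T-1}$ is a chain. Their proof pads halted runs with $\mathrm{Id}$ and uses $\mathcal F\subset\mathcal K_2$, so it counts $\mathrm{Id}$ as a member of $\mathcal F$. With that convention $\mathcal F^{\le T-1}\subset\mathcal K_{T-1}$, and Theorem 3.5 contains their theorem. Without the convention their hypothesis does not imply validity, as Appendix B.3 shows.

**Theorem 3.6.** *Let $T\ge2$, and suppose that:*

1. *some $f\in\mathcal F$ is differentiable, with nonconstant derivative, on an open subinterval of $(0,1)$;*
2. *some $g,h\in\mathcal K_{T-1}$ and $\alpha_0\in(0,1)$ satisfy $g(\alpha_0)=h(\alpha_0)$ and $g'(\alpha_0)\ne h'(\alpha_0)$.*

*Then some $T$-step composition, whose per-step trade-off functions all belong to $\mathcal F$, passes every check and violates its budget.*

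Lemma 3.2 also gives equivalences that involve no differentiability.

**Theorem 3.7.** *Let $\mathrm{Id}\in\mathcal F$.*

1. *Suppose that, for some $f\in\mathcal F$, every positive number is a ratio of two slopes of $f$. Then the filter is valid over $T$ steps if and only if $\mathcal F^{\le T-1}$ is a Blackwell chain.*
2. *Suppose that some $f\in\mathcal F$ has two distinct slopes. Then the filter is valid for every $T$ if and only if $\bigcup_k\mathcal F^{\le k}$ is a Blackwell chain.*

Part 1 applies as soon as $\mathcal F$ contains a nontrivial Gaussian or subsampled Gaussian curve. Regehr et al. (2026, Theorem 1) state the equivalence in Part 2 for families in which every member other than $\mathrm{Id}$ is non-degenerate. They also bound the number of steps needed for a failure, which our proof of Part 2 does not.

The three theorems are proved in Appendix C.

## 4 Discussion and Conclusions

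The chain hypothesis enters the validity proof only to produce the sequence of restart budgets. The limit is then taken over transcripts, where the sequence is eventually constant, so nothing needs to be known about limits of curves. In the converse, the regularity assumptions serve only to locate the two points in (3), and Theorem 3.7 locates them under other hypotheses. The fully adaptive central limit theorem of Tran et al. is a separate result that we do not treat.

## References

- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84(1), 2022.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- G. Kaissis, S. Kolek, B. Balle, J. Hayes and D. Rueckert. Beyond the calibration point: Mechanism comparison in differential privacy. *ICML*, 2024.
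- A. Koskela, M. Tobaben and A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.
- M. Lécuyer. Practical privacy filters and odometers with Rényi differential privacy and applications to differentially private deep learning. arXiv:2103.01379, 2021.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.
- R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016.
- A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
- L. Tran, A. Koskela, O. Räisä and A. Honkela. $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

## A Additional Background: Bayes Risk

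*Proof of Lemma 2.2.* For Part 1, minimizing $\lambda\mathbb E_P\phi+1-\mathbb E_Q\phi$ pointwise gives
$$R_f(\lambda)=\int\min(\lambda\,dP,dQ)=\mathbb E\min(\lambda,X).$$
The right derivative is $P(X>\lambda)$, so the law of $X$ depends only on $f$. To identify it, take $P$ uniform on $[0,1]$ and $Q([0,\alpha])=1-f(\alpha)$. This pair has likelihood ratio $-f'$, and its trade-off function is $f$ by the Neyman–Pearson lemma.

Part 2 follows from the definition of $R_f$ and the supporting-line formula $f(\alpha)=\sup_{\lambda\ge0}\{R_f(\lambda)-\lambda\alpha\}$.

For Part 3, the composition has likelihood ratio $XX'$, where $X'$ is that of the second mechanism. Conditioning $\mathbb E\min(\lambda,XX')$ on $y$ gives (2). ∎

*Proof of Theorem 2.1.* Let $\tilde f\ge f$ be the trade-off function of the first mechanism. By (2), the composition has risk at least $R_{\tilde f\otimes g}$. By (2) with the factors exchanged, $R_{\tilde f\otimes g}\ge R_{f\otimes g}$. Now apply Part 2 of Lemma 2.2. ∎

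## B Counterexamples to Filter Validity

### B.1 Proof of Lemma 3.2

Take mechanisms whose trade-off functions are exactly $f,g,h$. Let $X$ be the likelihood ratio of the first, and put
$$A=XR_g(\lambda/X),\qquad B=XR_h(\lambda/X),\qquad c=\min(\mathbb EA,\mathbb EB).$$
By (2), both $f\otimes g$ and $f\otimes h$ have risk at least $c$ at $\lambda$. They therefore lie above $f_B(\alpha)=(c-\lambda\alpha)_+$. In particular $f_B\le\mathrm{Id}$, so $f_B$ is a trade-off function.

Let the analyst continue with $g$ if $A\le B$ and with $h$ otherwise. By (2), the resulting risk at $\lambda$ is $\mathbb E\min(A,B)$. By (3) and continuity, $A<B$ when $X$ is near $s$, and $A>B$ when $X$ is near $s'$. Both events have positive probability, so $\mathbb E\min(A,B)<c$. Hence the composition is not $f_B$-DP. ∎

### B.2 Proof of Corollary 3.3

Put $m=1/(1-q)$. The likelihood ratio of $SG_\mu$ is
$$X_\mu=\big(1-q+qe^{\mu y-\mu^2/2}\big)^{-1}.$$
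It has mean $1$ and support $[0,m]$. Fix any $\mu>0$ and let $f=SG_\mu$. Then $S_f=(0,m]$ and $R_f(1)<1=R_f(m)$.

For every trade-off function $\varphi$, Lemma 2.2 gives
$$|R_{\varphi\otimes SG_\eta}-R_\varphi|\le\mathbb E|X_\eta-1|=q\,\|\mathcal N(\eta,1)-\mathcal N(0,1)\|_1\longrightarrow0\quad(\eta\to0). \tag{4}$$
Since $R_{\mathrm{Id}}(1)=1$, we can choose $\nu>0$ so small that $h=SG_\nu\otimes SG_\nu$ has $R_h(1)>R_f(1)$. The likelihood ratio of $h$ has mean $1$ and exceeds $m$ with positive probability, so $R_h(m)<1=R_f(m)$. By (4), for small $\eta>0$ the curve $g=f\otimes SG_\eta$ satisfies
$$R_g(1)<R_h(1),\qquad R_g(m)>R_h(m).$$

Apply Lemma 3.2 with $\lambda=s=e^{-\varepsilon}$ and $s'=\lambda/m$. Since $0<c\le\lambda$, the violated line is $e^{-\varepsilon}(1-\delta-\alpha)$ for some $\delta\in[0,1)$. Both fixed branches lie above this line. They also lie above $1-e^\varepsilon\alpha$, because their distributions satisfy $Q\le m^3P\le e^\varepsilon P$. Thus both branches lie above $f_{\varepsilon,\delta}$, and the adaptive composition does not. ∎

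### B.3 Shorter Products Must Be Counted

Let $\rho_k$ be the curve of binary randomized response whose likelihood ratio is $k$ with probability $1/(k+1)$ and $1/k$ otherwise. For $\mathcal F=\{\rho_2,\rho_3\}$, the family $\mathcal K_2$ is the chain
$$\rho_2\otimes\rho_2\ \ge\ \rho_2\otimes\rho_3\ \ge\ \rho_3\otimes\rho_3.$$
Take $T=3$ and $f_B(\alpha)=(\frac58-\frac32\alpha)_+$. A product passes exactly when its risk at $\frac32$ is at least $\frac58$, and
$$R_{\rho_2\otimes\rho_2\otimes\rho_2}(\tfrac32)=\tfrac{35}{54},\qquad R_{\rho_2\otimes\rho_3}(\tfrac32)=\tfrac58,\qquad R_{\rho_2\otimes\rho_3\otimes\rho_3}(\tfrac32)=\tfrac{15}{32}.$$

The analyst starts with $\rho_2$. If $X=2$, the analyst requests $\rho_3$ twice, and the filter releases only the first. If $X=\frac12$, the analyst requests $\rho_2$ twice, and both are released. By (2), the risk at $\frac32$ is
$$\tfrac23R_{\rho_3}(\tfrac34)+\tfrac13R_{\rho_2\otimes\rho_2}(3)=\tfrac23\cdot\tfrac7{16}+\tfrac13\cdot\tfrac89=\tfrac{127}{216}<\tfrac58.$$
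So the filter is invalid although $\mathcal K_2$ is a chain.

## C Proofs of the Filter Characterization

### C.1 A Chain Implies Validity

*Proof of Theorem 3.5.* We use induction on $T$, the case $T=1$ being immediate. Let $T\ge2$ and let $\mathcal M$ be the filtered composition. We may assume $f_1\ge f_B$, since otherwise nothing is released. Then
$$\mathcal C=\{g\in\mathcal F^{\le T-1}:\ f_1\otimes g\ge f_B\}$$
is a nonempty chain.

Choose $g_n\in\mathcal C$ whose areas $\int_0^1g_n$ tend to the infimum of the areas in $\mathcal C$, taking a constant sequence if the infimum is attained. Continuous functions in a chain are ordered as their areas are. Hence
$$\text{every }g\in\mathcal C\text{ satisfies }g\ge g_n\text{ for all large }n. \tag{5}$$

Let $\mathcal M_n$ release $y_1$ and then run the same analyst's steps $2,\dots,T$ under a fresh natural filter with budget $g_n$. For each $y_1$, this continuation is $g_n$-DP by the induction hypothesis. By Theorem 2.1, $\mathcal M_n$ is $f_1\otimes g_n$-DP, and therefore $f_B$-DP.

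Both $\mathcal M$ and $\mathcal M_n$ output prefixes of the unfiltered transcript $y_{1:T}$. Fix that transcript and a step $t\ge2$, and put $g=f_2\otimes\dots\otimes f_t$. Then $\mathcal M$ checks whether $g\in\mathcal C$, while $\mathcal M_n$ checks whether $g\ge g_n$. The second condition implies the first by monotonicity. The first implies the second for large $n$ by (5).

So on every transcript, $\mathcal M_n$ and $\mathcal M$ have the same output for all large $n$. By bounded convergence, the two error probabilities of any test under $\mathcal M_n$ tend to those under $\mathcal M$. Since $f_B$ is continuous, (1) passes to the limit, and $\mathcal M$ is $f_B$-DP. ∎

### C.2 A Crossing Implies Invalidity

*Proof of Theorem 3.6.* Put $\beta_0=g(\alpha_0)=h(\alpha_0)$, and name the curves so that $a=-g'(\alpha_0)<b=-h'(\alpha_0)$.

The function $R_g(x)-x\alpha_0-\beta_0$ is concave and nonpositive. It vanishes exactly when $\alpha_0$ minimizes $x\alpha+g(\alpha)$, that is, at $x=a$. It is therefore strictly decreasing on $[a,b]$. Likewise, $R_h(x)-x\alpha_0-\beta_0$ is strictly increasing on $[a,b]$ and vanishes at $b$. Hence $D=R_g-R_h$ decreases strictly from $D(a)>0$ to $D(b)<0$, through a zero $z\in(a,b)$.

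A differentiable convex function has a continuous derivative, so $S_f$ contains an interval. Take $s<s'$ close together in this interval and put $\lambda=z\sqrt{ss'}$. Then $a<\lambda/s'<z<\lambda/s<b$, so (3) holds.

It remains to replace $g$ and $h$ by actual products. If $\psi_n\downarrow\psi$ on $(0,1]$, then $R_{\psi_n}\downarrow R_\psi$, because the infima over $n$ and over $\alpha\in(0,1]$ commute. By (2) and bounded convergence, $R_{\varphi\otimes\psi_n}\to R_{\varphi\otimes\psi}$ pointwise for every $\varphi$. We can thus replace each of the $T-2$ nested limits in $g$, outermost first, by a late term of its sequence while keeping the two strict inequalities (3). We then do the same for $h$. Both curves are now products of exactly $T-1$ members of $\mathcal F$, and Lemma 3.2 applies. ∎

### C.3 Characterization Without Smoothness

*Proof of Theorem 3.7.* Theorem 3.5 gives sufficiency in both parts. For necessity, let $g,h$ be incomparable products, padded with $\mathrm{Id}$ to a common length. By Lemma 2.2, $D=R_g-R_h$ takes both signs on $(0,\infty)$.

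*Part 1.* If $D(x)<0<D(y)$, choose $s,s'\in S_f$ with $s/s'=y/x$. Lemma 3.2 applies with $\lambda=sx$.

*Part 2.* Suppose the filter is valid for every $T$. Let $\Gamma\ne\{1\}$ be the multiplicative group generated by all ratios of two slopes of a single member of $\mathcal F$. Likelihood ratios multiply under $\otimes$, so every element of $\Gamma$ is a ratio of two slopes of some finite product.

By Lemma 3.2, $D$ cannot take both signs on one coset of $\Gamma$. The nonempty open sets $\Gamma\cdot\{D>0\}$ and $\Gamma\cdot\{D<0\}$ are therefore disjoint. It follows that $\Gamma$ is not dense, so $\Gamma=r^{\mathbb Z}$ for some $r>1$.

On the circle $(0,\infty)/\Gamma$, pick one point from each of these two open sets. By connectedness, each of the two arcs joining them contains a point in neither set. This gives two cosets on which $D$ vanishes. They cut $(0,\infty)$ into intervals of two alternating types, and $D$ is nonzero somewhere in an interval of each type. So $D$ has a failure of linearity, or *kink*, inside an interval of each type.

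The positive values of the likelihood ratio of $g$ lie almost surely in a single coset of $\Gamma$. By Lemma 2.2, $R_g$ is affine between consecutive points of that coset. The same holds for $h$. Thus the kinks of $D$ are confined to two cosets, and one of these must pass through each type of interval. Every interval consequently has exactly one possible kink in its interior and none at its endpoints.

Let $W$ be the vector space of continuous piecewise affine functions on $(0,\infty)$ that vanish at all the endpoints and have kinks only in these two cosets. If a member of $W$ has zero derivative at one endpoint, it vanishes on both adjoining intervals, and by repetition it vanishes everywhere. Hence $\dim W\le1$.

Both $D$ and $x\mapsto D(rx)$ belong to $W$, so $D(rx)=\kappa D(x)$ for a constant $\kappa$. Since $D$ is bounded and nonzero, $|\kappa|\le1$. Lemma 2.2 also gives $|D(x)|\le x$. Therefore, for every $x>0$,
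$$|D(x)|=|\kappa|^n\,|D(r^{-n}x)|\le r^{-n}x\longrightarrow0.$$
So $D=0$, a contradiction. ∎
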